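# A Short Proof of a Corrected Entropy-Gap Bound for Estimating Collision Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short analysis of the median-of-blocks estimator of collision entropy. Let $\Delta=H_2(X)-H_3(X)$, $0<\delta\le1$ and $0<\epsilon\le\frac12$. With a suitable block length,
$$O\Big(\big((2^{2\Delta}-1)\,\delta^{-2}+2^{H_2(X)/2}\,\delta^{-1}\big)\log(1/\epsilon)\Big)$$
independent samples give $H_2(X)$ within $\delta$, with probability at least $1-\epsilon$. The bound is known, and our contribution is the proof, which squares one two-term expression and applies Markov's inequality once.

This is the correct form of the main theorem of Skorski (ePrint 2016/1035), whose printed bound is $O(2^{2\Delta}\delta^{-2}\log(1/\epsilon))$. We show that the printed bound fails for uniform sources. We recover it when $\delta=O(2^{2\Delta-H_2(X)/2})$, and we recover its corollary for sources of bounded entropy without that restriction.

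**Keywords:** Collision Entropy, Entropy Estimators, Decoupling

## 1 Introduction

### 1.1 Collision Entropy and its Uses

Two independent copies of a discrete source $X$ agree with probability $2^{-H_2(X)}$. The exponent $H_2(X)$ is the *collision entropy*, or Rényi entropy of order two. It governs privacy amplification by universal hashing [BBCM95], and it serves as a statistic for testing distributions [GR11, BFR+13] and for monitoring network traffic [XLZ11].

### 1.2 Estimating Collision Entropy

We study the estimator analysed by Skorski [Sko16], which goes back to Acharya et al. [AOST15]. We make the block length an explicit parameter.

> **Algorithm 1: Median of Block Collision Rates**
>
> **Input:** a block length $N\ge2$, a number of blocks $\ell$, and $n=N\ell$ independent samples of a source $X$ on a finite alphabet $\mathcal X$.
>
> 1. Cut the samples into $\ell$ blocks of length $N$.
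> 2. For each block $j$, count the occurrences $n(x)$ of every symbol in that block, and set $\hat q_j=\dfrac{\sum_x n(x)^2-N}{N(N-1)}$.
> 3. Let $\hat q$ be a median of $\hat q_1,\dots,\hat q_\ell$.
> 4. Return $\widehat H=-\log\hat q$.

The number $\hat q_j$ is the fraction of pairs of distinct positions in block $j$ that hold equal symbols. As in [Sko16], the memory consists of $|\mathcal X|$ counters and the list of block estimates.

### 1.3 Our Contribution

Write $\Delta=H_2(X)-H_3(X)$. Theorem 1 of [Sko16] asserts that Algorithm 1 achieves accuracy $\delta$ and failure probability $\epsilon$ with
$$n=O\big(2^{2\Delta}\delta^{-2}\log(1/\epsilon)\big).\tag{1}$$
**In this generality the assertion is false**, so we cannot prove it as printed. Equation (6) of [Sko16] absorbs a variance term of order $N^2\sum_xp(x)^2$ into one of order $N^3\sum_xp(x)^3$, which is valid only for long blocks. Keeping that term leads to the following statement.

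**Theorem 1.** *Let $0<\delta\le1$ and $0<\epsilon\le\frac12$. If $\ell\ge\log(1/\epsilon)$ and*
$$N\ \ge\ 512\,(2^{2\Delta}-1)\,\delta^{-2}+32\cdot2^{H_2(X)/2}\,\delta^{-1},$$
*then Algorithm 1 satisfies $|\widehat H-H_2(X)|\le\delta$ with probability at least $1-\epsilon$.*

Upper bounds on $\Delta$ and $H_2(X)$ are enough to choose $N$. The theorem gives (1) whenever $\delta=O(2^{2\Delta-H_2(X)/2})$, and so for every fixed source once $\delta$ is small enough. It also gives Corollary 1 of [Sko16], on which the applications of that paper rest, with the block length used there.

**Corollary 1 (Bounded Entropy).** *Let $\delta,\epsilon$ be as above and $H_2(X)\le M$. The guarantee of Theorem 1 holds with $N=\lceil544\cdot2^{M/2}\delta^{-2}\rceil$ and $n=O(2^{M/2}\delta^{-2}\log(1/\epsilon))$.*

The correction cannot be avoided. Call a source *flat* if it is uniform on a subset of the alphabet. Flat sources have $\Delta=0$, so for fixed $\delta,\epsilon$ the bound (1) allows them only a constant number of samples.

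**Proposition 1 (The Gap Alone Is Not Enough).**

*(a) Suppose an algorithm estimates $H_2$ within $\frac12$, with probability at least $\frac34$, from $n$ samples of any flat source on an alphabet of size $4k$. Then $n\ge\sqrt k$.*

*(b) For all $N\ge2$ and $\ell\ge1$ there is a flat source on at most $N^2$ symbols for which Algorithm 1 returns $\widehat H<H_2(X)-0.4$ with probability at least $\frac14$.*

Part (b) is included because [Sko16] argues about two-sided error, while its Definition 3 asks only for $\widehat H\ge H_2(X)-\delta$. On large alphabets, no block length chosen from $|\mathcal X|,\Delta,\delta,\epsilon$ achieves even this weaker guarantee within the budget (1).

**What is simpler.** The difficulty in analysing $\hat q_j$ is that the pairs in a block are dependent. The simplest earlier proof that we know writes the variance as a sum over pairs of pairs, sorts these by their overlap, and evaluates and counts each class. It then applies Chebyshev's inequality to each block, and a Chernoff–Hoeffding bound to the number of bad blocks.

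We look only at collisions *between two halves* of a block. The halves are independent, so the second moment factorizes, and all we need to know is the law of two draws from one half. No overlaps are classified or counted. For this reason the same computation handles every integer order (Remark 1). A single use of Markov's inequality then replaces both tail bounds. The price is a loss in the constants.

| proof | block variance | confidence |
|---|---|---|
| [AOST15] | Poisson sampling and Poisson moments | Chebyshev and Hoeffding |
| [Sko16] | mixed frequency moments up to order four | Chebyshev and Chernoff |
| pair counting (variance as in [DGPP19, Gol17]) | covariances of pairs, counted by overlap | Chebyshev and Chernoff |
| **this work** | convexity and the law of two draws | Markov |

Table 1: Ingredients in analyses of the median-of-blocks estimator.

### 1.4 Related Works

**Pair counting.** The collision statistic was analysed by Goldreich and Ron [GR11], and tightly by Diakonikolas et al. [DGPP19]; see also Goldreich's exposition [Gol17]. Up to constants, Theorem 1 follows from that variance calculation and the median trick [JVV86]. Adar [Ada26] records the resulting bound and attains it in expectation without prior knowledge of the source. He also proves a matching lower bound for every source, at constant confidence and small $\delta$.

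**Rényi entropy estimators.** Bounds in terms of entropy, for all integer orders, are due to Obremski and Skorski [OS17]. Skorski later treated them through overlap counting and U-statistics [Sko20a, Sko23]. Concentration without medians is proved, with heavier tools, in [Sko20b, Sko26].

**Origins of the ingredients.** Writing a U-statistic as an average of simpler statistics and applying convexity is Hoeffding's idea [Hoe63]. He splits the sample into disjoint pairs, which here would cost $2^{H_2(X)}$ samples in place of $2^{H_2(X)/2}$. Splitting into two groups is a standard decoupling device [dlPG99], and collisions between two samples are used in [BFR+13, DGKR19]. The product in Lemma 3 is a form of the exponential moment method, in the spirit of Catoni [Cat12]. We claim none of these devices, only their combination into the proof below.

### 1.5 Applications

Anomaly detection asks whether the entropy has fallen below a nominal level. For independent samples, our two lemmas answer this without an upper bound on the true entropy. They also show what can be achieved with the sample size (1), given only a bound on $\Delta$.

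### 1.6 Organization

Section 2 fixes notation. Section 3 proves Theorem 1, Corollary 1 and Proposition 1. Section 4 contains the applications, and Section 5 concludes.

## 2 Preliminaries

Logarithms are binary, and $-\log0=+\infty$. A *median* of a list is any number such that at least half of the entries are no larger and at least half are no smaller.

**Definition 1 (Moments and Entropies).** If $X$ has probability mass function $p$ and $d\ge2$, put $p_d=\sum_xp(x)^d$ and $H_d(X)=-\frac1{d-1}\log p_d$.

In this notation $2^{H_2(X)/2}=p_2^{-1/2}$ and $2^{2\Delta}=p_3/p_2^2$.

**Lemma 1.** *We have $p_2^2\le p_3\le p_2^{3/2}$, that is, $1\le2^{2\Delta}\le2^{H_2(X)/2}$.*

*Proof.* The difference $p_3-p_2^2$ is the variance of $p(X)$. Also $p_3\le p_2\max_xp(x)\le p_2^{3/2}$. ∎

## 3 Main Result

### 3.1 The Upper Bound

We state two lemmas, deduce the theorem, and then prove the lemmas.

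**Lemma 2 (Error of One Block).** *With $m=\lfloor N/2\rfloor$,*
$$\mathbb E(\hat q_j-p_2)^2\le\frac{2(p_3-p_2^2)}{m}+\frac{p_2}{m^2}.$$

**Lemma 3 (Error of the Median).** *If $s>0$ and $\mathbb E(\hat q_j-p_2)^2\le s^2$ for all $j$, then $\Pr[\,|\hat q-p_2|>4s\,]\le2^{-\ell}$.*

*Proof (of Theorem 1 and Corollary 1).* The assumption on $N$ gives $m\ge256(p_3-p_2^2)/(\delta p_2)^2$ and $m\ge15/(\delta\sqrt{p_2})$. By Lemma 2,
$$\mathbb E(\hat q_j-p_2)^2\le\Big(\frac1{128}+\frac1{225}\Big)(\delta p_2)^2\le\Big(\frac{\delta p_2}8\Big)^2.\tag{2}$$
By Lemma 3, with probability at least $1-\epsilon$ the ratio $\hat q/p_2$ lies in $[1-\frac\delta2,1+\frac\delta2]$. For $0<\delta\le1$ this interval is contained in $[2^{-\delta},2^\delta]$, which proves the theorem. The corollary follows from $2^{2\Delta}\le2^{H_2(X)/2}\le2^{M/2}$. ∎

*Proof (of Lemma 2).* For a set $A$ of $m$ positions in the block, let $f_A(x)$ be the fraction of them that hold $x$. For two disjoint such sets, the fraction of colliding pairs in $A\times B$ is
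$$Z=\sum_xf_A(x)f_B(x).$$
Averaging $Z$ over all choices of $(A,B)$ gives $\hat q_j$, because by symmetry all pairs of distinct positions receive the same weight. Every choice gives $Z$ the same law, so by convexity $\mathbb E(\hat q_j-p_2)^2\le\mathbb E(Z-p_2)^2$.

Fix $A$ and $B$. The number $g(x,y)=\mathbb E[f_A(x)f_A(y)]$ is the probability that two positions drawn from $A$ with replacement hold $x$ and $y$, respectively. The two positions coincide with probability $u=1/m$, so
$$g(x,y)=(1-u)\,p(x)p(y)+u\,p(x)\mathbf 1_{\{x=y\}}.$$
Since $f_A$ and $f_B$ are independent and identically distributed, $\mathbb EZ=p_2$ and
$$\mathbb EZ^2=\sum_{x,y}g(x,y)^2=(1-u)^2p_2^2+2u(1-u)\,p_3+u^2p_2.$$
The three coefficients sum to one. Subtracting $p_2^2$ therefore leaves
$$\mathbb E(Z-p_2)^2=2u(1-u)(p_3-p_2^2)+u^2(p_2-p_2^2)\le2u(p_3-p_2^2)+u^2p_2.\qquad∎$$

*Proof (of Lemma 3).* Let
$$W=\prod_{j=1}^\ell\Big(1+\frac{(\hat q_j-p_2)^2}{s^2}\Big).$$
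The blocks are independent, so $\mathbb EW\le2^\ell$. If $|\hat q-p_2|>4s$, then at least $\ell/2$ factors exceed $16$ and the others are at least $1$, so $W\ge4^\ell$. By Markov's inequality this has probability at most $2^{-\ell}$. ∎

The proof of Theorem 1 is now complete.

*Remark 1 (Higher Orders).* For an integer $d\ge2$ and $N\ge d$, let $\hat q_j$ be the fraction of $d$-sets of positions that hold a single symbol. Use $d$ disjoint sets of size $m=\lfloor N/d\rfloor$ and $Z=\sum_xf_{A_1}(x)\cdots f_{A_d}(x)$. Then $\mathbb EZ=p_d$. With the same $g$, the triangle inequality for the $d$-norm gives
$$\mathbb EZ^2=\sum_{x,y}g(x,y)^d\le\big(p_d^{2/d}+u\,p_d^{1/d}\big)^d=p_d^2\,\big(1+u\,p_d^{-1/d}\big)^d.$$
For $m\ge128\,d\,\delta^{-2}p_d^{-1/d}$, the mean squared error is at most $(e^{\delta^2/128}-1)p_d^2\le(\delta p_d/8)^2$. Lemma 3, with $p_d$ in place of $p_2$, then gives relative error $\delta/2$ from $O(d^2\delta^{-2}p_d^{-1/d}\log(1/\epsilon))$ samples. This recovers the bound of [Sko23].

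### 3.2 Why the Correction Is Needed

*Proof (of Proposition 1).* (a) This is the usual birthday argument. Suppose $n<\sqrt k$. Compare the uniform source on all $4k$ symbols with the uniform source on a random $k$-subset.

In both experiments a symbol repeats with probability at most $\binom n2/k<\frac12$. In both, conditioned on no repetition, the sample is a uniformly random sequence of distinct symbols. The two sample laws are therefore at total variation distance less than $\frac12$.

But the entropies are $\log k+2$ and $\log k$. So the output exceeds $\log k+1$ with probability at least $\frac34$ in the first experiment and at most $\frac14$ in the second, a contradiction.

(b) Put $b=\binom N2$, and let $X$ be uniform on $k=\lceil4b/3\rceil\le N^2$ symbols. We first check that a block is free of collisions with probability at most $\frac12$.

For $N=2$ we have $k=2$, and the probability equals $\frac12$. For $N\ge3$ we have $k\le7b/5$: this is direct for $b=3,6$, and follows from $k\le(4b+2)/3$ for $b\ge10$. The probability is then
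$$\prod_{i=1}^{N-1}(1-i/k)\le e^{-b/k}\le e^{-5/7}<\tfrac12.$$

Among $\ell$ fair coins, heads have a strict majority with probability at least $\frac14$. Hence, with at least this probability, more than half of the blocks contain a collision. In that case $\hat q\ge1/b\ge\frac43p_2$, and $\log\frac43>0.4$. ∎

*Remark 2 (A Degenerate Reading).* The bound (1) does hold for all sources if the error is one-sided and $N$ may depend on the unknown $H_2(X)$ itself. If $p_2>\frac1{16}$, it follows from Theorem 1. Otherwise take $N=2$. The probability that at least half of the blocks collide is at most $2^\ell16^{-\ell/2}=2^{-\ell}$, and outside this event the algorithm returns $+\infty$.

## 4 Applications to Low Entropy Regimes

Blocks that are too short to measure $H_2(X)$ still measure it up to a ceiling $M$. A related threshold test appears in [Sko20a].

**Proposition 2 (Capped Entropy).** *Let $0<\delta\le1$, $0<\epsilon\le\frac12$ and $\ell\ge\log(1/\epsilon)$. Assume one of the following:*

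*(i) $M\ge0$ and $N\ge544\cdot2^{M/2}\delta^{-2}$;*

*(ii) $\Delta\le D$, $M=4D+2\log(1/\delta)$ and $N\ge544\cdot2^{2D}\delta^{-2}$.*

*Then $|\min(\widehat H,M)-\min(H_2(X),M)|\le\delta$ with probability at least $1-\epsilon$.*

*Proof.* Let $r=\max(p_2,2^{-M})$. In case (i), Lemma 1 gives $p_3/r^2\le r^{-1/2}\le2^{M/2}$. In case (ii), $p_3/r^2\le2^{2D}$ and $r^{-1/2}\le2^{2D}/\delta$. In both cases
$$N\ge\frac{512\,p_3}{(\delta r)^2}+\frac{32}{\delta\sqrt r}.$$
Since $p_2\le r\le1$, Lemma 2 bounds the mean squared error by $(\delta r/8)^2$, exactly as in (2). By Lemma 3, $|\hat q-p_2|\le\delta r/2$ with probability at least $1-\epsilon$. This implies $|\max(\hat q,2^{-M})-r|\le\delta r/2$, and we take logarithms. ∎

### 4.1 Detecting a Loss of Entropy

The applications in [Sko16] monitor a stateless random number generator [BL05], or the source addresses of packets [XLZ11], against a nominal entropy $M$. Assume the observations are independent and identically distributed, and raise an alarm when $\widehat H<M-\delta$.

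By case (i), $O(2^{M/2}\delta^{-2}\log(1/\epsilon))$ samples suffice for the following. A source with $H_2(X)\ge M$ triggers the alarm with probability at most $\epsilon$. A source with $H_2(X)<M-2\delta$ triggers it with probability at least $1-\epsilon$. There is no need to assume that the entropy can only decrease.

### 4.2 Estimation from a Bound on the Gap Alone

Suppose we know only that $\Delta\le D$. Case (ii) uses $O(2^{2D}\delta^{-2}\log(1/\epsilon))$ samples, which is the budget (1) with $D$ in place of $\Delta$. Modify the last line of Algorithm 1 to return $+\infty$, meaning "too high to measure", whenever $\widehat H\ge M-\delta$.

With probability at least $1-\epsilon$, a finite answer is within $\delta$ of $H_2(X)$, and the answer is finite if $H_2(X)<M-2\delta$. So the modified algorithm meets the one-sided definition of [Sko16] within this budget, for every source with $\Delta\le D$.

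## 5 Conclusion

The entropy-gap bound of [Sko16] needs an additional term of order $2^{H_2(X)/2}\delta^{-1}$ per block. With that term restored, it follows from splitting a block into two independent halves and applying Markov's inequality to a product over the blocks. The bound for sources of bounded entropy holds unchanged.
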